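# LOW FREQUENCIES ALREADY FIX THE LAW: A MOMENT-FREE PROOF THAT T-SIGREG RECOVERS ITS TARGET

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem on T-SIGReg (Anonymous, 2026, Theorem 1) says that its population criterion vanishes exactly when a window of latents has the law $\mathcal N(0,R\otimes I_d)$. The criterion may read only a short interval of frequencies, so the difficulty is to recover the others. The original proof cites this step. The classical argument for it shows that every moment exists, identifies the moments and sums their series. We replace all three stages by one limit,
$$\Big(1+\frac{e^{\mathrm i\varepsilon x/k}-1}{\varepsilon}\Big)^{k}\longrightarrow e^{\mathrm ix},$$
in which the left side and its squared modulus contain only frequencies in $[-\varepsilon,\varepsilon]$. The resulting proof is self-contained. It uses no moment theory, no analytic continuation, and neither the Epps–Pulley characterisation nor the Cramér–Wold theorem.

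## 1 Introduction

A regulariser prescribes a law only if no other law drives it to zero. T-SIGReg projects a window of latents along a random direction, standardises the projection, and compares its characteristic function with $e^{-\omega^2/2}$ under a weight $w$. Anonymous (2026), the *source* from here on, proves that the target Gaussian is the only law with zero loss. That proof invokes Epps & Pulley (1983) to make almost every projection normal, continuity to reach the remaining projections, and Cramér & Wold (1936) to assemble them.

The first invocation contains the difficulty. The source asks only that $w$ be positive on an interval, and its implementation stops at frequency $3$. Zero loss then says directly only that two characteristic functions agree near the origin, which for general laws does not make them equal (Lukacs, 1970). The Gaussian's light tails have to be used, although nothing is assumed about the tails of the latent.

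We approximate a fast oscillation by slow ones, and let the hypothesis itself bound the approximants. The note has three parts:

- **The step.** One explicit sequence carries agreement from low frequencies to all frequencies (§3.2).
- **The theorem.** The source's Theorem 1 follows in every dimension, for every target profile, with no condition on the law of the window (§3.3).
- **The scope.** The same step gives the source's guarantee for separable designs. A counterexample shows that its interval of frequencies must be read as reaching the origin (§4).

## 2 Related work

The source's proof follows the projection argument of LeJEPA (Balestriero & LeCun, 2025). When the weight is positive on the whole line, a shorter argument is standard: a weighted $L^2$ distance between characteristic functions vanishes only if they coincide. This is the principle behind the test of Baringhaus & Henze (1988), and Zimmermann et al. (2025) give a kernel form of the sliced criterion with a Gaussian weight. It does not by itself cover a truncated weight.

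For truncated weights, the shortest route we know adds the classical fact that the Gaussian characteristic function is determined by its values near zero (see Lukacs, 1970). That route, the middle column of Table 1, is our benchmark. The general question of extending a positive definite function from an interval, and its link with approximation by exponentials, go back to Krein (1940).

Our approximants are borrowed. Up to a phase and a change of scale they are the superoscillating sequence $(\cos(x/k)+\mathrm i\alpha\sin(x/k))^k$ of Aharonov and collaborators, whose convergence and exponential bound are known (Aharonov et al., 2017; Colombo et al., 2019). Taking their expectation evaluates a Bernstein polynomial outside its interval, as Kantorovich (1931) did for analytic functions. What we add is to apply the hypothesis also to their *squared modulus*, which removes the need to prove any regularity of the unknown characteristic function. The statement of Lemma 1 is classical, but we know of no earlier proof along these lines.

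**Table 1:** What each proof needs when the weight is truncated.

| task | the source | shortest classical route | this note |
|---|---|---|---|
| remove null sets | continuity | continuity | continuity |
| pass from low frequencies to all | cited | (a) all moments exist, by induction with Fatou's lemma; (b) they are Gaussian, by differentiation under the expectation; (c) their series converges to the characteristic function | one limit (Lemma 1) |
| pass from frequencies to the law | Fourier uniqueness in $\mathbb R$, then Cramér–Wold | Fourier uniqueness in $\mathbb R^n$ | Fourier uniqueness in $\mathbb R^n$, proof included |

## 3 The path law, extrapolated rather than expanded

### 3.1 Setup and the criterion

Let $Z=(z_0,\dots,z_h)$ be any random vector in $\mathbb R^n$, where $n=(h+1)d$ and $z_t\in\mathbb R^d$. Let $R$ be a positive semidefinite $(h+1)\times(h+1)$ matrix with unit diagonal; every profile of the source is of this kind. Put
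$$\Sigma=R\otimes I_d,\qquad \sigma(\xi)=\sqrt{\xi^\top\Sigma\,\xi},\qquad G\sim\mathcal N(0,\Sigma).$$
Write $\varphi_Z(\xi)=\mathbb E\,e^{\mathrm i\xi^\top Z}$ and $D=\varphi_Z-\varphi_G$. The function $D$ is continuous by dominated convergence, and $D(-\xi)=\overline{D(\xi)}$.

For a measurable weight $w\ge0$ and $a\sim\mathrm{Unif}(\mathbb S^{n-1})$, the population criterion is
$$\mathcal L(Z)=\mathbb E_a\int\Big|\mathbb E_Z\,e^{\mathrm i\omega a^\top Z/\sigma(a)}-e^{-\omega^2/2}\Big|^2w(\omega)\,\mathrm d\omega
=\mathbb E_a\int\Big|D\Big(\frac{\omega a}{\sigma(a)}\Big)\Big|^2w(\omega)\,\mathrm d\omega. \tag{1}$$
The set $\{\sigma=0\}$ is a proper subspace, so $\sigma(a)>0$ almost surely.

### 3.2 Slow oscillations reach fast ones

**Lemma 1** (extrapolation)**.** *Let $X,Y$ be real random variables with $\mathbb E\,e^{2|Y|}<\infty$. If $\varphi_X=\varphi_Y$ on $[-\varepsilon,\varepsilon]$ for some $\varepsilon>0$, then $\mathbb E\,e^{\mathrm iX}=\mathbb E\,e^{\mathrm iY}$.*

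The idea is to start from $(1+\mathrm ix/k)^k\to e^{\mathrm ix}$ and replace $\mathrm ix/k$ by $(e^{\mathrm i\varepsilon x/k}-1)/\varepsilon$. The limit is unchanged, and $k$ factors of frequency $\varepsilon/k$ never exceed frequency $\varepsilon$. The product therefore has the same mean and the same mean square under $X$ as under $Y$. The first equality gives the conclusion in the limit, and the second justifies taking the limit (Appendix A.1).

### 3.3 Zero loss identifies the law

> **Theorem 1** (Anonymous, 2026)**.** *Let $w$ be positive on a non-empty open interval whose closure contains $0$. Then $\mathcal L(Z)=0$ if and only if $Z\sim\mathcal N(0,R\otimes I_d)$. In that case $z_t\sim\mathcal N(0,I_d)$, and so $\mathbb E[z_tz_t^\top]=I_d$, for every $t$.*

By equation 1, zero loss makes $D$ vanish near the origin. Lemma 1 makes it vanish everywhere, and equal characteristic functions give equal laws (Appendix A.2). The hypothesis covers the source's Gaussian weight, both on the whole line and truncated to $[0,3]$.

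## 4 Directions and frequencies decide what is recovered

### 4.1 Other designs need no new argument

Let $\mathcal L_\nu$ denote equation 1 with $a$ drawn from a probability measure $\nu$ on the sphere, and let $e_0,\dots,e_h$ be the standard basis of $\mathbb R^{h+1}$.

**Proposition 1** (the marginal under any design)**.** *Let $R$ be positive definite and $w$ as in Theorem 1. If $\mathcal L_\nu(Z)=0$ and $\operatorname{supp}\nu$ contains $e_t\otimes v$ for every $v\in\mathbb S^{d-1}$, then $z_t\sim\mathcal N(0,I_d)$.*

This holds because Lemma 1 works one line at a time (Appendix A.3). It includes the source's Theorem 2 and the marginal-law assertion of its Proposition 4.

### 4.2 The interval has to reach the origin

The source does not say where its interval lies. The condition in Theorem 1 is necessary.

**Proposition 2** (a gap at zero hides a law)**.** *Let $R$ be positive definite, and suppose $w=0$ on $(-r,r)$ for some $r>0$. Then some $Z$ has $\mathcal L(Z)=0$ and $\mathbb E\|Z\|^2=\infty$.*

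So the theorem holds for all weights positive on a given interval exactly when the closure of that interval contains $0$. The failure of uniqueness in one dimension is due to Gneiting (2001). Appendix A.4 adapts the multivariate construction of Norvidas (2020), and plays no part in the proof of Theorem 1.

## 5 Conclusion and Limitations

The recovery theorem is a statement about extrapolation in frequency, and one explicit sequence performs that extrapolation. The saving lies in that step. The steps before and after it are standard, and for a weight positive everywhere they already suffice. As in the source, the result concerns the population integral at exactly zero, and it gives no guarantee for a finite batch or a finite frequency grid.

## A Proofs

Sections A.1 and A.2 together are the complete proof of the main theorem.

### A.1 Proof of Lemma 1

For $k\ge1$ and real $x$, put
$$P_k(x)=\Big(1+\frac{e^{\mathrm i\varepsilon x/k}-1}{\varepsilon}\Big)^k .$$
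For fixed $x$ the bracket is $1+\mathrm ix/k+O(k^{-2})$. Its modulus is at most $1+|x|/k$, because $|e^{\mathrm i\theta}-1|\le|\theta|$. Hence
$$P_k(x)\to e^{\mathrm ix},\qquad |P_k(x)|\le e^{|x|}.$$
Both $P_k$ and $|P_k|^2=P_k\overline{P_k}$ are linear combinations of the functions $e^{\mathrm ij\varepsilon x/k}$ with $|j|\le k$, so the hypothesis gives
$$\mathbb E\,P_k(X)=\mathbb E\,P_k(Y),\qquad \mathbb E|P_k(X)|^2=\mathbb E|P_k(Y)|^2\le\mathbb E\,e^{2|Y|}. \tag{2}$$
A sequence of random variables that converges pointwise and is bounded in $L^2$ converges in mean. Letting $k\to\infty$ in the first equality gives $\mathbb E\,e^{\mathrm iX}=\mathbb E\,e^{\mathrm iY}$. ■

(To check the convergence fact, let $U_k$ be the distance to the limit. Then $\mathbb E\,U_k\le\mathbb E\min(U_k,M)+\mathbb E\,U_k^2/M$. Let $k\to\infty$ by bounded convergence, and then $M\to\infty$.)

### A.2 Proof of Theorem 1

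If $Z\sim\mathcal N(0,\Sigma)$, then $D=0$ and $\mathcal L(Z)=0$. Conversely, suppose $\mathcal L(Z)=0$. Since $|D|$ is even, we may assume that $w>0$ on some interval $(0,\delta)$.

**Low frequencies.** By equation 1, the continuous function $(a,\omega)\mapsto D(\omega a/\sigma(a))$ vanishes almost everywhere on the open set $\{a\in\mathbb S^{n-1}:\sigma(a)>0\}\times(0,\delta)$, and hence everywhere on it. Taking $a=\xi/\|\xi\|$ and $\omega=\sigma(\xi)$ gives $D(\xi)=0$ whenever $0<\sigma(\xi)<\delta$. These points are dense in $\{\sigma<\delta\}$, so $D$ vanishes on that set.

**All frequencies.** Given $\xi\in\mathbb R^n$, choose $\varepsilon>0$ with $\varepsilon\sigma(\xi)<\delta$. The characteristic functions of $X=\xi^\top Z$ and $Y=\xi^\top G$ agree on $[-\varepsilon,\varepsilon]$, and $\mathbb E\,e^{2|Y|}<\infty$ because $Y$ is Gaussian. Lemma 1 gives $\varphi_Z(\xi)=\varphi_G(\xi)$.

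**The law.** It remains to use uniqueness of characteristic functions, whose textbook proof we include (see Dudley, 2002). Let $N\sim\mathcal N(0,I_n)$ be independent of $Z$ and $G$, and let $s>0$. Since $e^{-\|x\|^2/(2s^2)}=\mathbb E\,e^{\mathrm iN^\top x/s}$, Fubini's theorem shows that the density of $Z+sN$ at $y$ is
$$(2\pi s^2)^{-n/2}\,\mathbb E\,e^{-\|Z-y\|^2/(2s^2)}=(2\pi s^2)^{-n/2}\,\mathbb E\big[\varphi_Z(N/s)\,e^{-\mathrm iN^\top y/s}\big].$$
The same formula holds for $G$, so $\mathbb Ef(Z+sN)=\mathbb Ef(G+sN)$ for every bounded continuous $f$. Letting $s\to0$ gives $Z\sim\mathcal N(0,\Sigma)$. Its block $z_t$ then has law $\mathcal N(0,R_{tt}I_d)=\mathcal N(0,I_d)$. ■

### A.3 Proof of Proposition 1

Take $\delta$ as in A.2. The continuous function $D(\omega a/\sigma(a))$ vanishes $\nu\otimes\mathrm d\omega$-almost everywhere on $\mathbb S^{n-1}\times(0,\delta)$, and hence on $\operatorname{supp}\nu\times(0,\delta)$. Since $|D|$ is even and $D(0)=0$, it follows that $D$ vanishes near the origin on each line $\mathbb Ra$ with $a\in\operatorname{supp}\nu$. Lemma 1, applied as in A.2, extends this to the whole line. Therefore
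$$\varphi_{z_t}(\zeta)-e^{-\|\zeta\|^2/2}=D(e_t\otimes\zeta)=0\qquad\text{for all }\zeta\in\mathbb R^d,$$
and the last step of A.2, in $\mathbb R^d$, finishes the proof. ■

### A.4 Proof of Proposition 2

Choose $b>0$ with $4b\sqrt n<r$, and define continuous functions on $\mathbb R^n$ by
$$g(x)=\prod_{j=1}^n\Big(\frac{\sin bx_j}{bx_j}\Big)^4,\qquad u(x)=(\|x\|^2-c)\,g(x),\qquad\text{where } c=\frac{\int\|x\|^2g}{\int g}<\infty .$$
The function $\sin(bx)/(bx)$ is the characteristic function of the uniform law on $[-b,b]$. Hence the Fourier transform $\hat g(\xi)=\int e^{\mathrm i\xi^\top x}g(x)\,\mathrm dx$ is supported in $[-4b,4b]^n$, and so is $\hat u=-\sum_j\partial_j^2\hat g-c\hat g$. In particular, $\hat u(\xi)=0$ when $\|\xi\|\ge r$.

The function $u$ is integrable, has integral zero, and is non-negative outside a ball. The standard Gaussian density $\gamma$ has a positive lower bound on that ball, so $\gamma+\eta u$ is a probability density for small $\eta>0$. Let $W$ have this density, and put $Z=\Sigma^{1/2}W$. Then $D(\xi)=\eta\,\hat u(\Sigma^{1/2}\xi)$ vanishes whenever $\sigma(\xi)\ge r$. As $\sigma(\omega a/\sigma(a))=|\omega|$, equation 1 gives $\mathcal L(Z)=0$.

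Finally, $\int x_1^4\,g=\infty$, so $\mathbb E\|W\|^2=\infty$. Since $\Sigma$ is invertible, $\mathbb E\|Z\|^2=\infty$ as well. ■
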